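\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Generic Nowhere Smoothness and a Lower Bound for the Isolated-Pair Estimator of a Truncated Pair Potential in the Gas Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rates proved for Morsli's estimator of a pair potential depend on the smoothness of $J(r)$, the probability that two balls at distance $r$ are empty. Let the dimension be at least two, and let the activity lie below the Lee--Yang threshold and outside a set of Hausdorff dimension zero. For a generic repulsive potential that is $C^\infty$ up to its range and jumps to zero there, we prove that $J$ is $C^\infty$ on no interval. On each interval inside the range, the uniform error of the estimator then exceeds the parametric rate by a fixed power along a subsequence of windows, whatever the order of the kernel and the bandwidth. Under the same restrictions on dimension and activity, the pair correlation function of the Strauss process is $C^\infty$ on no interval, for all but countably many interaction parameters.
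\end{abstract}

\textbf{Keywords:} pairwise interaction point process, Strauss process, kernel estimator, lower bound, void probability, pair correlation function, Mayer expansion.

\section{Introduction}

A pairwise interaction point process is specified by an activity $\beta$ and an interaction function $\Phi=e^{-\gamma}$, where $\gamma$ is the pair potential. When $\gamma$ has finite range, Morsli \cite{Morsli} estimates $\Phi(r)$ by smoothing the distances within isolated pairs of points. Such pairs have density $\beta^2\Phi(r)J(r)$, where $J$ is a void probability with no known closed form. If $\Phi J$ has $\alpha$ continuous derivatives and a weak dependence condition holds, Theorem 3 of \cite{Morsli} bounds the uniform error in a window $\Lambda$, up to logarithms, by $b^\alpha+b^{-1}|\Lambda|^{-1/2}$, where $b$ is the bandwidth. One might hope that a smooth potential makes every $\alpha$ available. Kernels of high order would then give the rate $|\Lambda|^{-1/2+\varepsilon}$ for every $\varepsilon>0$.

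In this paper we show that this improvement is generically impossible in dimension $d\ge2$. The potentials of \cite{Morsli} are positive up to and including their range and zero beyond it, so those that are continuous up to the range jump there. We prove that this single jump spreads to a dense set of distances. For a generic such potential, $C^\infty$ up to its range, and almost every activity below the Lee--Yang threshold, $J$ is $C^\infty$ on no interval. This gives a lower bound for the estimator. For almost every Strauss process below the threshold, we prove the same property for the pair correlation function, whose smoothness governs the bias of the usual kernel estimators of product densities \cite{HL}.

Other non-parametric estimators of $\Phi$ are due to Diggle et al.\ \cite{DGS} and Ba et al.\ \cite{BCC}; our lower bound does not concern them. The closest earlier work is in the theory of liquids. Stillinger \cite{Stillinger} used formal and geometric arguments to trace singularities of the pair correlation function of hard disks and spheres to particular cluster diagrams. The idea that taut frameworks of contacts create singularities is his, and to our knowledge so is the expectation that these are dense. Acedo \cite{Acedo} studied the continuity of low derivatives for square wells. Santos and Malijevsk\'y \cite{SM} studied the first two density coefficients for penetrable spheres, which is the Strauss model. We know of no earlier proof of dense singularities for such models. The difficulty is that many frameworks span the same distance, and their contributions may cancel. We exclude cancellation by an arithmetic argument for the Strauss process, and by reconstructing a configuration from its unlabelled distances for generic potentials.

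Sections \ref{notation} and \ref{examples} give the notation and the models. Section \ref{results} states the results. Nowhere smoothness is proved in Section \ref{smooth} and the lower bound in Section \ref{rates}.

\section{Basic notation and definitions}\label{notation}

Throughout, $d\ge2$, $B(x,a)$ is a closed ball, and $\sigma_d$ is the area of the unit sphere of $\R^d$. \emph{Smooth} means $C^\infty$, and \emph{nowhere smooth} means smooth on no open subinterval of $(0,\infty)$. We take the range as unit of length, so $\Phi:[0,\infty)\to[0,1]$ equals $1$ on $(1,\infty)$. The Gibbs process $\bX$ has Papangelou conditional intensity
\[
\lambda(u,\bx)=\beta\prod_{x\in\bx\setminus u}\Phi(\|u-x\|).
\]
For a bounded complex function $h$ with compact support, put
\[
Z(h)=\sum_{n\ge0}\frac1{n!}\int\prod_i h(x_i)\prod_{i<j}\Phi(\|x_i-x_j\|)\dd\bx .
\]
The \emph{Lee--Yang threshold} $\beta_c(\Phi)$ is the supremum of those $\beta_0$ for which $[0,\beta_0]$ has a complex neighbourhood $D$ such that $Z(zf)\ne0$ for all $z\in D$ and all measurable $f:\R^d\to[0,1]$ with compact support. Michelen and Perkins \cite[Theorem 5]{MP} proved this absence of zeros for $\beta_0<e/C_\Phi$, where $C_\Phi=\int(1-\Phi(\|x\|))\dd x$. Thus $\beta_c(\Phi)\ge e/C_\Phi$.

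We always assume $0<\beta<\beta_c(\Phi)$. The law of $\bX$ is then unique (Section \ref{reduction}), hence stationary and isotropic. \emph{Quasi-every} $\beta$ means every $\beta$ outside a polar set. Polar sets have Hausdorff dimension zero, and a countable union of them is polar.

For $\|u-v\|=r$ define
\begin{align*}
J(r)&=\E\prod_{x\in\bX}\psi^J_{uv}(x),&\psi^J_{uv}(x)&=\ind(\|x-u\|>1,\ \|x-v\|>1),\\
H(r)&=\E\prod_{x\in\bX}\psi^H_{uv}(x),&\psi^H_{uv}(x)&=\Phi(\|x-u\|)\,\Phi(\|x-v\|).
\end{align*}
By the Georgii--Nguyen--Zessin (GNZ) formula, the pair correlation function is $g=\beta^2\Phi H/\rho^2$, where $\rho$ is the intensity.

Writing $\Phi_{ij}=\Phi(\|x_i-x_j\|)$, the Ursell function is
\begin{equation}\label{ursell}
U_n(\bx)=\sum_{\Gamma}\prod_{ij\in\Gamma}(\Phi_{ij}-1)
=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{i<j,\ i\sim_\pi j}\Phi_{ij},
\end{equation}
where $\Gamma$ runs over the connected graphs on $\{1,\dots,n\}$ and $\pi$ over the partitions of this set. Mayer's formula \cite[Chapter 4]{Ruelle} says that the coefficient of $z^n$ in $\log Z(zf)$ is $\frac1{n!}\int U_n\prod_if(x_i)\dd\bx$. We set
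\begin{equation}\label{cn}
c_n(\psi)=\frac1{n!}\int U_n(\bx)\Big(\prod_i\psi(x_i)-1\Big)\dd\bx ,
\end{equation}
and write $c_n^J(r)$ and $c_n^H(r)$ for the two choices of $\psi$ above. Both are continuous in $r$.

\section{Examples of interaction functions}\label{examples}

\begin{enumerate}
\item \emph{Strauss process.} Here $\Phi=\phi$ on $[0,1]$, with $0<\phi<1$.
\item \emph{Truncated smooth potentials.} Let $\mathcal E$ be the Fr\'echet space $C^\infty[0,1]$, and let $\mathcal P=\{\Phi\in\mathcal E:0<\Phi<1\}$, an open subset. Extended by $1$ to $(1,\infty)$, its elements correspond exactly to the potentials that are positive and smooth on $[0,1]$ and zero beyond.
\item \emph{Potentials without a jump.} Here $x\mapsto\Phi(\|x\|)$ is smooth on all of $\R^d$. This class serves for comparison.
\end{enumerate}

\section{Main results}\label{results}

\begin{theorem}\label{strauss}
For all but countably many $\phi\in(0,1)$, and quasi-every $\beta\in(0,\beta_c(\phi))$, the pair correlation function of the Strauss process is nowhere smooth.
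\end{theorem}

\begin{theorem}\label{generic}
There is a residual subset $\mathcal G$ of $\mathcal P$ such that, for each $\Phi\in\mathcal G$ and quasi-every $\beta\in(0,\beta_c(\Phi))$, both $J$ and $g$ are nowhere smooth. Moreover, there is a nonzero $\varphi\in\mathcal E$ such that $\mathcal P\setminus\mathcal G$ meets every line parallel to $\varphi$ in a countable set.
\end{theorem}

The singularities disappear when the potential is smooth across its range.

\begin{proposition}\label{nojump}
If $x\mapsto\Phi(\|x\|)$ is smooth on $\R^d$, then $g$ is smooth on $(0,\infty)$ and $J$ is smooth on $(0,2)$.
\end{proposition}

We now recall the estimator of \cite{Morsli}. Let $\Lambda_n=[-n-\frac12,n+\frac12]^d$ be the eroded window, and let $\widetilde h(u,\bx)=\ind(\dist(u,\bx)>1)$. With $\dd\omega$ the uniform probability on the unit sphere, put
\begin{align*}
\widehat R_n(r)&=\frac1{b_n|\Lambda_n|\sigma_d}\sum_{\substack{u\in\bX\cap\Lambda_n,\ v\in\bX\\0<\|u-v\|\le1}}
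\frac{\widetilde h(u,\bX\setminus\{u,v\})\,\widetilde h(v,\bX\setminus\{u,v\})}{\|u-v\|^{d-1}}
K\Big(\frac{\|u-v\|-r}{b_n}\Big),\\
\widehat J_n(r)&=\frac1{|\Lambda_n|}\sum_{u\in\bX\cap\Lambda_n}\widetilde h(u,\bX\setminus u)\int\widetilde h(u+r\omega,\bX\setminus u)\dd\omega,\\
\widehat\beta_n&=\sum_{u\in\bX\cap\Lambda_n}\widetilde h(u,\bX\setminus u)\Big/\int_{\Lambda_n}\widetilde h(u,\bX)\dd u .
\end{align*}
The last estimator is from \cite{CM}. The target of $\widehat R_n$ is $R=\beta^2\Phi J$, and the estimator of $\Phi$ is $\widehat\Phi_n=\widehat R_n/(\widehat\beta_n\widehat J_n)$.

\medskip\noindent\textbf{Condition $K$:} The kernel $K$ has compact support and bounded variation, and $\int K=1$. The bandwidths satisfy $b_n\to0$ and $b_n|\Lambda_n|\to\infty$.

\medskip\noindent We allow negative values of $K$, as a kernel of order above two requires.

\begin{theorem}\label{lower}
Let $\Phi\in\mathcal P$ and $0<\beta<\beta_c(\Phi)$. Let $I\subset(0,1)$ be a compact interval in whose interior $J$ is not smooth. There is $\varepsilon=\varepsilon(d,\Phi,\beta,I)>0$ such that, for every kernel and every deterministic bandwidth sequence satisfying Condition $K$,
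\[
\limsup_{n\to\infty}\P\Big(\sup_{r\in I}|\widehat\Phi_n(r)-\Phi(r)|>|\Lambda_n|^{-1/2+\varepsilon}\Big)=1 .
\]
The same holds for $\widehat R_n-R$. In particular, for $\Phi\in\mathcal G$ and quasi-every $\beta<\beta_c(\Phi)$, this applies to every compact interval $I\subset(0,1)$ of positive length.
\end{theorem}

\begin{remark}
The exceptional sets and the exponent $\varepsilon$ are not explicit. We do not settle the hard-core case $\phi=0$, the smoothness of $J$ for the Strauss process itself, or any case with $\beta\ge\beta_c$. Theorem \ref{lower} is a bound for this estimator and is not a minimax bound.
\end{remark}

\section{Nowhere smoothness}\label{smooth}

\subsection{Reduction to one Taylor coefficient}\label{reduction}

Fix $\beta_0<\beta_c(\Phi)$ and a bounded convex open neighbourhood $D$ of $[0,\beta_0]$ as in the definition of $\beta_c$. The first lemma follows a known route from absence of zeros to mixing; see Regts \cite{Regts}.

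\begin{lemma}\label{analytic}
Let $\psi:\R^d\to[0,1]$ equal $1$ outside $B(0,a)$. There is a holomorphic function $F_\psi$ on $D$ with Taylor series $\sum_{n\ge1} c_n(\psi)z^n$ at $0$ such that, on each compact subset of $D$,
\[
|F_\psi(z)|\le C,\qquad\Big|\log\frac{Z(zf\psi)}{Z(zf)}-F_\psi(z)\Big|\le C\theta^L
\]
whenever $L\ge1$ and $\ind_{B(0,L)}\le f\le\ind_{B(0,L+1)}$. For given $a$, the constants $C$ and $\theta<1$ do not depend on $\psi$, $f$ or $L$.
\end{lemma}

\begin{proof}
Let $z=\tau(\zeta)$ map the unit disk conformally onto $D$, with $\tau(0)=0$. The functions $\log Z(zf\psi)$ and $\log Z(zf)$ vanish at $0$ and have real part at most $CL^d$. By Carath\'eodory's inequality their Taylor coefficients in $\zeta$ are bounded by $2CL^d$.

The integrand of \eqref{cn} vanishes unless all the points lie in $B(0,a+n)$. So for $n\le L-a$ the $n$th coefficient in $z$ of the difference of the two logarithms is $c_n(\psi)$. Its $n$th coefficient in $\zeta$ is then also independent of $f$ and $L$, and is $O((n+a)^d)$. These coefficients define $F_\psi\circ\tau$, and summing the tails gives the estimate.
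\end{proof}

Given $\bX$ outside $B(0,L+1)$, the process inside has activity $\beta f$ with $f$ as in the lemma. Hence
\[
\E\prod_{x\in\bX}\psi(x)=\exp F_\psi(\beta),
\]
which determines the law of $\bX$. For $L\ge a$, the conditional Janossy densities in $B(0,a)$ are $\beta^k\prod_{i<j}\Phi_{ij}\,Z(\beta f\psi)/Z(\beta f)$, with $\psi=\ind_{B(0,a)^c}\prod_i\Phi(\|\cdot-x_i\|)$. By the lemma, with radius $a+1$, they are within a factor $\exp(\pm C\theta^L)$ of the unconditional ones. Covariances of bounded local functions therefore decay exponentially. In particular, if $|\zeta_k|\le1$ and $\zeta_k$ depends only on $\bX\cap B(k,a)$, then
\begin{equation}\label{var}
\Var\sum_{k\in\Z^d\cap\Lambda_n}\zeta_k\le C_a|\Lambda_n|.
\end{equation}

\begin{lemma}\label{polar}
If some $c_n^J$ is not smooth on a bounded open interval $I$, then $J$ is not smooth on $I$ for quasi-every $\beta<\beta_c(\Phi)$. The same holds for $c_n^H$ and $H$.
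\end{lemma}

\begin{proof}
Write $F(z,r)$ for the corresponding $F_\psi(z)$. There are $\kappa\in C_c^\infty(I)$, $s<\infty$ and $\xi_k\to\infty$ with $|\widehat{\kappa c_n}(\xi_k)|\ge\xi_k^{-s}$. The functions
\[
p_k(z)=\frac1{\log\xi_k}\log\Big|\int\kappa(r)F(z,r)e^{-i\xi_kr}\dd r\Big|
\]
are subharmonic on $D$ and locally uniformly bounded above. By Cauchy's inequality, the maximum of $p_k$ on a fixed small circle about $0$ is at least $-s-o(1)$. So $p_k$ does not tend to $-\infty$ locally uniformly.

By the Brelot--Cartan theorem and Hartogs' lemma, $\limsup p_k$ then agrees off a polar set with a subharmonic function that is not identically $-\infty$. Such a function is finite off a polar set \cite[Sections 3.4 and 3.5]{Ransford}. But $p_k(\beta)\to-\infty$ whenever $F(\beta,\cdot)$ is smooth on $I$. Finally let $\beta_0$ increase to $\beta_c$ along a sequence.
\end{proof}

\subsection{Regular and singular configurations}\label{local}

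Let $G$ be a bounded, isometry-invariant function of $u$, $v$ and finitely many other points. Assume that its support is compact modulo translations when $r=\|u-v\|$ is bounded. Write $[G](r)$ for its integral over the other points. If any one point is held at the origin, the image under $r$ of $G$ times Lebesgue measure has density $\sigma_dr^{d-1}[G](r)$.

Call a configuration \emph{regular} if, near it, there is a smooth vector field that does not annihilate $r$ and along which all derivatives of $G$ exist and are bounded. In coordinates $(r,y)$, with $y$ constant along the flow, one can then differentiate under the integral sign. By a partition of unity, $[G]$ is smooth near $r_0>0$ if all configurations with $r=r_0$ are regular.

Our singularities come from the following frameworks. A \emph{truss} consists of five coplanar points $u,v,w,w',z$ such that
\begin{itemize}
\item no three of $u,w,w',z$ are collinear;
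\item $v$ lies in the open segment between $u$ and $z$;
\item the segments $uw,\ uw',\ zw,\ zw',\ ww',\ zv$ have positive integer lengths $k_1,\dots,k_6$.
\end{itemize}
Each of the six segments is divided into a chain of unit \emph{bars}. The endpoints of the bars are the labelled \emph{vertices}, and $r_0=\|u-v\|$ is the \emph{span}. When the vertices move in $\R^d$, we write $\ell_e$ for the length of the bar $e$.

\begin{lemma}\label{truss}
For every truss there is $\delta>0$ with the following property. Let $\chi$ be a smooth isometry-invariant function of the vertices, nonzero at the truss and supported within $\delta$ of its congruent copies. Then neither $[\chi\prod_e\ind(\ell_e\le1)]$ nor $[\chi\prod_e\ind(\ell_e>1)]$ is smooth in any neighbourhood of $r_0$.
\end{lemma}

\begin{proof}
Use the invariance to place $w$ at $0$, $w'$ on the positive first axis, and $u$ in the upper half of the first coordinate plane. This introduces a smooth positive Jacobian. Since the truss is planar, the integral is now over a small neighbourhood of one configuration.

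Consider a chain with end-to-end vector $l\omega$, $\|\omega\|=1$. Let $1+t_e$ be the lengths of its bars and $\eta_e$ their components orthogonal to $\omega$, expressed in a smooth orthonormal frame. Then
\[
\sum_e\eta_e=0,\qquad l=\sum_e\sqrt{(1+t_e)^2-\|\eta_e\|^2}.
\]
The five main points are described by the six end-to-end lengths $l_1,\dots,l_6$ and two angular variables. The variable $\vartheta\in\R^{d-2}$ turns $z$ about the line $ww'$ out of the plane, and $\vartheta'\in\R^{d-1}$ turns $v$ about $z$ off the line $zu$. With $s=\|u-z\|$,
\[
s^2=\Delta^2+h_u^2+h_z^2\pm2h_uh_z\sqrt{1-\|\vartheta\|^2},\qquad
r^2=s^2+l_6^2-2sl_6\sqrt{1-\|\vartheta'\|^2}.
\]
Here $h_u,h_z>0$ are the distances of $u,z$ from the line $ww'$, and $\Delta$ is their separation along it; these three quantities depend only on $l_1,\dots,l_5$. Thus $t=(t_e)\in\R^m$ and $y=(\eta,\vartheta,\vartheta')\in\R^q$ are local coordinates.

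We claim that all $\partial r/\partial l_i$ are nonzero at the truss. First, $\partial r/\partial s=1$ and $\partial r/\partial l_6=-1$. Next, the points $u,w,w',z$ of the truss have an affine dependence $(\mu_p)$ with no zero coefficient. For all positions of these four points,
\[
\sum_{\{p,p'\}}\mu_p\mu_{p'}\|p-p'\|^2=-\Big\|\sum_p\mu_p\,p\Big\|^2 .
\]
The right side vanishes to second order at the truss. Differentiating gives $\partial s/\partial l_i\ne0$ for $i\le5$, which proves the claim.

Consequently every $\partial r/\partial t_e$ is nonzero. Also, $r$ is even in $y$, and its Hessian in $y$ is block diagonal with definite blocks. Choose $\delta$ so that, on the support, these derivatives do not vanish and $y=0$ is the only critical point of $r(t,\cdot)$ and is nondegenerate.

Multiply the image density by any $\kappa\in C_c^\infty(\R)$ with $\kappa(r_0)\ne0$. Its Fourier transform is $\int\!\!\int A(t,y)e^{i\xi r(t,y)}\dd y\dd t$, where $t$ ranges over an orthant, $A\in C_c^\infty$ and $A(0,0)\ne0$. Stationary phase with parameters \cite[Section 7.7]{Hormander} expands the inner integral as
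\[
\xi^{-q/2}e^{i\xi r(t,0)}\sum_{j=0}^m\xi^{-j}A_j(t)+O(\xi^{-q/2-m-1}),\qquad A_j\in C_c^\infty,\quad A_0(0)\ne0 .
\]
Repeated integration by parts in each $t_e$ gives
\[
\int A_j(t)e^{i\xi r(t,0)}\dd t=\pm A_j(0)e^{i\xi r_0}\prod_e\big(i\xi\,\partial_{t_e}r(0,0)\big)^{-1}+O(\xi^{-m-1}).
\]
The modulus of the transform is therefore asymptotic to a positive multiple of $\xi^{-m-q/2}$. It does not decay rapidly, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{strauss}}

We isolate the Mayer graphs with two independent cycles, and choose a span that only one shape of graph of the given size can produce.

\paragraph{Step 1: a dense set of spans.}
Consider coplanar points $u,w,w',z$ for which $uw,uw',zw,zw',ww'$ have integer lengths $l_1,\dots,l_5$, with $l_5\ge1$. Call such a quadruple \emph{flat}. Put $c=l_5$, $x=l_1+l_2$, $y=l_1-l_2$, $x'=l_3+l_4$ and $y'=l_3-l_4$. In coordinates centred at the midpoint of $ww'$, we have $2c\,u=(xy,\pm\sqrt{(x^2-c^2)(c^2-y^2)})$, and similarly for $z$. So $s=\|u-z\|$ satisfies
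\begin{equation}\label{diag}
\begin{split}
4c^2s^2={}&c^2(x^2+y^2+x'^2+y'^2-2c^2)-2xyx'y'\\
&\pm2\sqrt{(x^2-c^2)(c^2-y^2)(x'^2-c^2)(c^2-y'^2)} .
\end{split}
\end{equation}
Let $p\equiv3\pmod4$ be prime and let $1\le j<p/2$ be an integer. The lengths
\begin{equation}\label{lengths}
(l_1,\dots,l_5)=\Big(\frac{p+1}2+j,\ \frac{p+1}2-j,\ \frac{p+1}2,\ \frac{p+1}2,\ p\Big)
\end{equation}
give, for either choice of sign, a flat quadruple with $s=s_0$, where
\[
s_0^2=j^2+\Big(p+\frac12\Big)\Big(1\pm\frac{\sqrt{p^2-4j^2}}p\Big).
\]

\begin{lemma}\label{arith}
The number $s_0$ has degree four over $\Q$. A flat quadruple with $s=s_0$ and $l_1+\dots+l_5\le3p+2$ has the lengths \eqref{lengths}, up to the exchanges $u\leftrightarrow z$ and $w\leftrightarrow w'$.
\end{lemma}

\begin{proof}
The integer $p^2-4j^2$ is a nonresidue modulo $p$. So $\Q(s_0^2)$ is a quadratic field, unramified at $p$. For any extension of the $p$-adic absolute value we have $|s_0^2|_p=p$. Thus $|s_0|_p\notin p^{\Z}$, and $s_0\notin\Q(s_0^2)$.

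For a quadruple as in the statement, $4c^2s_0^2$ is an algebraic integer by \eqref{diag}, so $p$ divides $c$. The square root in \eqref{diag} is irrational, so $x,x'\ge c+1$. Since $x+x'+c\le3p+2$, we get $c=p$ and $x=x'=p+1$. Comparing the rational and irrational parts of \eqref{diag} gives
\[
p^2(y^2+y'^2)-2(p+1)^2yy'=4j^2p^2=p^2(y^2+y'^2)-y^2y'^2 .
\]
As $|yy'|\le p^2$, this forces $yy'=0$, and then $\{|y|,|y'|\}=\{0,2j\}$.
\end{proof}

The triangles $uww'$ and $zww'$ given by \eqref{lengths} are nondegenerate. So are $uzw$ and $uzw'$, since $s_0\notin\Z$. As $s_0>j$, adding a segment $zv$ of length $j$ gives a truss of span $r_0=s_0-j$. If $p\to\infty$ and $2j/p\to\tau\in(0,1)$, then
\[
r_0=\frac{s_0^2-j^2}{s_0+j}\longrightarrow\frac{1\pm\sqrt{1-\tau^2}}\tau .
\]
These limits fill $(0,\infty)\setminus\{1\}$, so the spans are dense. Fix one such truss. It has $n+3$ bars, where $n=3p+j-1$, and $n$ vertices other than $u,v$.

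\paragraph{Step 2: where graph integrals can be singular.}
Suppose that an integrand is a smooth function times a product of bounded factors, one for each edge of a graph. Suppose that each factor depends only on the length of its edge, and is smooth off a discrete set of lengths containing $0$. Call an edge \emph{tight} if its length is in that set. A configuration is regular if some local flow changes $r$ to first order and preserves the lengths of the tight edges.

Let a point $x$ be joined to $u$ and $v$, and move $v$ radially away from $u$. If $xu$ is not tight, $x$ can move with $v$. If $xv$ is not tight, $x$ can stay fixed. If $x$ is off the line $uv$, it can move with both distances constant. In these cases we say that $x$ \emph{follows}. This proves:
\begin{itemize}
\item[(C)] If two bounded radial functions with compact support are smooth off discrete sets of radii $S_1,S_2\ni0$, their convolution is smooth off the radii $|s_1\pm s_2|$, $s_i\in S_i$.
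\end{itemize}

Let $\Pi_k=\ind_{B(0,1)}^{*k}$. It is supported in $B(0,k)$ and is smooth off the integer radii. Moreover,
\begin{equation}\label{conormal}
|\partial^\alpha\Pi_k(x)|\le C_{k,\alpha}\|x\|^{-|\alpha|}\qquad(0<\|x\|<1/2).
\end{equation}
This is trivial for $k=1$. For $k\ge2$, the asymptotics of Bessel functions give $\widehat\Pi_k(\xi)=\sum_{|\nu|\le k}e^{i\nu\|\xi\|}a_\nu(\xi)$ for large $\xi$, with symbols $a_\nu$ of order $-k(d+1)/2<-d$. The terms with $\nu\ne0$ contribute smooth functions on $\|x\|<1$, by integration by parts. For $\nu=0$, every $\partial^\gamma(\xi^\alpha a_0)$ with $|\gamma|=|\alpha|$ is integrable at infinity. This gives \eqref{conormal}.

For arbitrary positive integers $k_1,\dots,k_5$, define the bridge integral
\[
\mathcal B(u-z)=\int\Pi_{k_1}(u-w)\Pi_{k_2}(u-w')\Pi_{k_3}(z-w)\Pi_{k_4}(z-w')\Pi_{k_5}(w-w')\dd w\dd w'.
\]
Here $s=\|u-z\|$ plays the role of $r$, and tight means of integer length.

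\begin{lemma}\label{bridge}
Every quadruple with $s\notin\Z$ that is not flat is regular. This remains true if the integrand is multiplied by a smooth function.
\end{lemma}

\begin{proof}
If $ww'$ is not tight, let $w$ and $w'$ follow separately. They can do so because $s\notin\Z$. If $w=w'$, let them follow by the same vector field. Every derivative of $w-w'$ along the flow is then $O(\|w-w'\|)$. By \eqref{conormal}, all derivatives of $\Pi_{k_5}(w-w')$ along the flow are bounded.

Now let $ww'$ be tight and of positive length. If all five edges are tight, the points are not coplanar, and we rotate $z$ about the line $ww'$. Otherwise, by symmetry, $zw'$ is not tight. If $zw$ is not tight either, move $z$ freely. If $u,w,z$ are not collinear, rotate $z$ about $w$.

In the remaining case $uw$ is not tight, since $s\notin\Z$. So the tight edges lie on the path $u,w',w,z$. Its three edge vectors are independent variables with sum $z-u$. Since $s\notin\Z$, one of them is not tight or is not parallel to $z-u$. Displacing it along $z-u$, or rotating it, changes $s$ to first order.
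\end{proof}

Thus $\mathcal B$ is smooth off the set $S$ of radii consisting of the integers and the finitely many values of $s$ taken by flat quadruples with $l_i\le k_i$.

\paragraph{Step 3: absence of cancellation.}
Expanding \eqref{cn} gives
\[
n!\,c_n^H(r)=\sum_\Gamma(\phi-1)^{e(\Gamma)}V_\Gamma(r),\qquad V_\Gamma=\Big[\prod_{e\in\Gamma}\ind(\ell_e\le1)\Big].
\]
The sum is over simple graphs on $\{u,v,1,\dots,n\}$ that are connected on $\{1,\dots,n\}$, have no edge $uv$, and have some edge at $u$ or $v$. Here $e(\Gamma)$ is the number of edges. Consider a graph with $e(\Gamma)=n+3$ for which $V_\Gamma$ is not smooth near $r_0$.

There is a path from $u$ to $v$, since otherwise $V_\Gamma$ is constant. Let $\Gamma'$ be the union of all simple paths from $u$ to $v$. The rest of $\Gamma$ consists of pieces attached at single vertices, and these integrate to constants. The graph $\Gamma'+uv$ is $2$-connected and has cycle rank at most three.

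By the theorem on series--parallel networks \cite{Duffin}, either $\Gamma'$ is built from single edges by series and parallel compositions with terminals $u,v$, or $\Gamma'+uv$ contains a subdivision of $K_4$. In the first case $V_{\Gamma'}$ is built by convolutions and products. By (C) it is smooth off the integers, which is excluded. In the second case $\Gamma'+uv$ equals the subdivision, since a larger $2$-connected graph would have cycle rank above three. Hence
\[
V_{\Gamma'}=\mathcal B*\Pi_{k_6},\qquad k_6\ge0,\qquad k_1+\dots+k_6=e(\Gamma')\le n+3,
\]
where $\Pi_0$ is the unit mass at the origin.

By (C), $r_0=|s\pm i|$ for some $s\in S$ and some integer $0\le i\le k_6$. Thus $s=\pm(s_0-j)+i'$ with $|i'|=i$. This number has degree four, so it comes from a flat quadruple. By \eqref{diag}, both $s$ and $s_0$ have even minimal polynomials, hence trace zero. Taking traces gives $i=j$ and $s=s_0$. It follows that
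\[
l_1+\dots+l_5\le k_1+\dots+k_5\le n+3-k_6\le3p+2 .
\]
By Lemma \ref{arith} all these inequalities are equalities. So $\Gamma=\Gamma'$, $k_6=j$, and $(k_1,\dots,k_5)$ is \eqref{lengths} up to symmetry. Every singular $V_\Gamma$ is therefore the same function $V=\mathcal B*\Pi_j$. This function does occur, since the graph of the truss is one of the graphs in the sum.

It remains to see that $V$ is singular at $r_0$. Take smooth invariant cutoffs $\chi_1(u,w,w',z)$ and $\chi_2(u,z,v)$, with small supports and equal to $1$ near the truss. Split the integral according to
\[
1=(1-\chi_1)+\chi_1(1-\chi_2)+\chi_1\chi_2 .
\]
Up to isometry, the quadruple of the truss is the only flat one with $l_i\le k_i$ and $s=s_0$. So the bridge integral with the factor $1-\chi_1$ is smooth off $S\setminus\{s_0\}$, and the first part is smooth near $r_0$ by (C). In the second part, integrate first over $w,w'$. The point $z$ can follow unless $\|z-u\|=s_0$ and $\|z-v\|=j$, and $1-\chi_2$ vanishes near that position. In the third part, each chain has bars of length at most $1$ and end-to-end length close to $k_i$, so it is nearly straight. Lemma \ref{truss} therefore applies, and this part is not smooth near $r_0$.

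\paragraph{Step 4: conclusion.}
Let $I\subset(0,\infty)$ be an open interval with rational endpoints, and choose $r_0\in I$. We have shown that the coefficient of $(\phi-1)^{n+3}$ in $c_n^H$ is not smooth on $I$. So $\phi\mapsto c_n^H$ is a nonzero polynomial with values in the vector space $C(I)/C^\infty(I)$, and it has finitely many roots. Discard these roots for all $I$ and apply Lemma \ref{polar}.\qed

\subsection{Proof of Theorem \ref{generic}}

Formulas \eqref{ursell} and \eqref{cn} define $c_n^J$ and $c_n^H$ for every $\Phi\in\mathcal E$, extended by $1$ beyond the range. They are continuous polynomials in $\Phi$. The main task is to prove the following.
\begin{itemize}
\item[$(*)$] For each open interval $I\subset(0,\infty)$ there are $n$ and $\Phi\in\mathcal E$ such that $c_n^J$ is not smooth on $I$.
\end{itemize}
We may assume that $I$ is bounded and $2\notin I$. We surround a truss with extra points. These identify it from its list of distances, and they leave $u$ and $v$ only one place at which to touch it.

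\paragraph{Step 1: a truss that avoids the two balls.}
There is a truss with span in $I$ and distinct vertices such that, apart from the pair $\{u,v\}$,
\begin{itemize}
\item[(a)] two vertices are at distance $1$ only if they are joined by a bar;
\item[(b)] all distances from $u$ or $v$ to another vertex are at least $1$.
\end{itemize}
For integers $c<a<b$ and $j$, take
\[
w,w'=(\mp c,0),\quad u=(0,\sqrt{a^2-c^2}),\quad z=(0,\sqrt{b^2-c^2}),\quad v=z-(0,j).
\]
Let $c\to\infty$ with $a/c\to a_0$ and $b/c\to b_0$, where $1<a_0<b_0$. For almost every $(a_0,b_0)$, all limiting angles between segments with a common endpoint have irrational cosines. Fix such a pair. In particular $\gamma_0=b_0/\sqrt{b_0^2-1}$ is irrational. Increasing $b$ by a bounded integer $i$ raises $z$ by $i\gamma_0+o(1)$. So for every large $c$, a bounded change of $b$ and a suitable $j$ put the span in $I$.

Suppose that two segments meet at angle $\theta$. Vertices at distances $i,i'\ge1$ from the common endpoint can be at distance $1$ only if $i,i'\le1/\sin\theta$ and $\cos\theta=(i^2+i'^2-1)/(2ii')$. This is impossible for large $c$. Segments with no common endpoint are far apart, except for $zv$ and the two segments at $u$. Those two point downwards while $zv$ lies vertically above $u$, so the distances concerned exceed $1$. This proves (a) and (b).

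From now on $u_0,v_0$ denote the positions of $u,v$ in the truss. Let $T$ be the set of its other vertices, $k=|T|$, and let $E$ be the set of bars within $T$. We write $\bx$ for variable positions of these $k$ vertices.

Take $\delta$ as in Lemma \ref{truss}, decreasing it as needed. Let $\kappa(\bx,u,v)$ be a smooth invariant cutoff, supported within $\delta$ of the copies of the truss. Choose it equal to $1$ when every vertex is within $3\eta$ of its position in the truss, where $0<\eta<\min(1,r_0/2)$. For small $\delta$, the supports of $\kappa$ and $\kappa^*(\bx,u,v)=\kappa(\bx,v,u)$ are disjoint.

\paragraph{Step 2: the extra points.}
The set $\Omega=\R^d\setminus(B(u_0,1)\cup B(v_0,1))$ is open and connected. Every $q\notin\{u_0,v_0\}$ is at distance less than $1$ from $\Omega$. Indeed, as $d\ge2$, some unit vector $\omega$ has nonpositive inner product with both $u_0-q$ and $v_0-q$, and then $q+\omega\in\Omega$. Put
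\[
\mathcal C=\{q:\ \dist(q,T)\le2,\ \dist(q,\{u_0,v_0\})\ge\eta\}\supset T .
\]
By compactness there are finitely many open balls $O_i\subset\Omega$, of diameter less than $1$, such that each $q\in\mathcal C$ is at distance less than $1$ from all points of some $O_i$. By adding balls and allowing repetitions, we arrange that there are at least two and that consecutive ones intersect.

Choose $Y=\{y_1,\dots,y_l\}\subset\bigcup O_i$, with more than $dk$ points in each $O_i\cap O_{i+1}$. We require that any $d+1$ of these points be affinely independent, that $Y\cap T=\emptyset$, and that no point of $Y$ be at distance exactly $1$ from a point of $T\cup Y$. For some $\eta'>0$,
\begin{equation}\label{cover}
\dist(q,Y)\le1-\eta'\qquad(q\in\mathcal C).
\end{equation}
Define, by downward induction on $j$,
\[
M_j=k+\sum_{i>j}N_i,\qquad N_j=4M_j^2 .
\]
Let $A$ be the list of $n=M_0$ points that contains each point of $T$ once and $y_j$ exactly $N_j$ times. It is connected by distances less than $1$, and its pairs at distance exactly $1$ are the bars in $E$.

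Generic configurations are determined by their unlabelled distances \cite{BK}. Ours is not generic and only its short distances are available, so we use the multiplicities as labels.

\begin{lemma}\label{unlabelled}
A list $A'$ of $n$ points that has the same multiset of distances less than $1$ as $A$, zeros included, is congruent to a rearrangement of $A$.
\end{lemma}

\begin{proof}
The multiplicities of $A'$ and of $A$ have the same sum $n=N_1+M_1$. Counting zero distances shows that they have the same sum of squares $\Sigma$, and $N_1^2\le\Sigma\le N_1^2+M_1^2$. If the largest multiplicity of $A'$ exceeded $N_1$, we would have $\Sigma\ge(N_1+1)^2$. If it were smaller, we would have $\Sigma\le(N_1-1)^2+(M_1+1)^2$. Both are impossible. Remove this point and repeat. We find that $A'$ consists of points $y_j'$ of multiplicity $N_j$ and of $k$ simple points.

Fix $\ell\in(0,1)$. Let $m_j$ be the number of entries of $A'$ at distance $\ell$ from $y_j'$, among the simple points and the copies of $y_i'$, $i>j$. The number of pairs at distance $\ell$ is $\sum_jN_jm_j+m_*$, where $m_*$ counts pairs of simple points. The terms after the $j$th add up to at most $M_j^2<N_j$. So successive divisions recover every $m_j$. Since $N_i>M_i$, the number $m_j$ in turn determines which $y_i'$, $i>j$, and how many simple points, are at distance $\ell$ from $y_j'$. All these data thus agree with those of $A$.

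Hence $y_j\mapsto y_j'$ is an isometry on each $Y\cap O_i$. Consecutive isometries agree at $d+1$ affinely independent points, so we may assume that $y_j'=y_j$ for all $j$. Let $x\in T$. More than $dk$ points $y\in Y$ satisfy $0<\|x-y\|<1$. For each of them some simple point $x'$ of $A'$ has $\|x'-y\|=\|x-y\|$. One $x'$ must serve for $d+1$ of them, and then $x'=x$.
\end{proof}

\paragraph{Step 3: extracting one configuration.}
Let $\lambda_1,\dots,\lambda_m$ list the distances less than $1$ in $A$. Choose nonnegative $\varphi_i\in\mathcal E$, equal to $1$ near $\lambda_i$ and supported within $\epsilon$ of it. Put $\Phi=\sum_it_i\varphi_i$ on $[0,1]$. By \eqref{ursell}, the coefficient of $t_1\cdots t_m$ in $U_n$ is
\[
\Theta=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\sum_\sigma\prod_{i=1}^m\varphi_i(\ell_{\sigma(i)}).
\]
Here $\sigma$ runs over the bijections from $\{1,\dots,m\}$ onto the set of pairs that lie in a common block of $\pi$ and are at distance at most $1$. If $(*)$ failed, then $Q=[\Theta\,(\prod\psi^J_{uv}-1)]$ would be smooth on $I$.

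Like $U_n$, the function $\Theta$ vanishes on configurations of diameter above $n$. Let $\epsilon\to0$, and take configurations of diameter at most $n$ at which a fixed term $(\pi,\sigma)$ is nonzero. In any limit modulo translations, the distances less than $1$ within blocks are exactly $\lambda_1,\dots,\lambda_m$. Move the blocks far apart and apply Lemma \ref{unlabelled}. As $A$ is connected, $\pi$ has one block, and the limit is a rearranged copy of $A$.

So for small $\epsilon$ only the trivial partition contributes, and $\Theta$ is supported as close as we wish to the rearranged copies of $A$. These form finitely many separated congruence classes, which contribute equally by symmetry. Near $A$, a bijection $\sigma$ exists exactly when all bars in $E$ are longer than $1$. Therefore
\[
Q=\Big[\chi(\bx,\by)\prod_{e\in E}\ind(\ell_e>1)\Big(\prod_{x\in\bx}\psi^J_{uv}(x)\prod_{y\in\by}\psi^J_{uv}(y)-1\Big)\Big],
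\]
where $\by$ denotes the $n-k$ extra points. The function $\chi\ge0$ is smooth and invariant, is positive at $A$, and is supported within $\min(\eta,\eta'/2)$ of the copies of $A$.

\paragraph{Step 4: the function $Q$ is singular.}
Integrate out the extra points:
\[
a(\bx,u,v)=\int\chi(\bx,\by)\prod_{y\in\by}\psi^J_{uv}(y)\dd\by,\qquad a_\infty(\bx)=\int\chi(\bx,\by)\dd\by .
\]
For $\|u-v\|\notin\{0,2\}$, the unit spheres about $u$ and $v$ are disjoint or transversal. So those of the distances $\|y-u\|$, $\|y-v\|$ that equal $1$ can be included in local coordinates for $y$ that depend smoothly on $(u,v)$. Hence $a$ is smooth there. It is positive at the truss, because $Y\subset\Omega$. By (a) and (b),
\[
Q=2\Big[\kappa a\prod_{\text{all bars}}\ind(\ell_e>1)\Big]+[G],
\]
where
\[
G=\prod_{e\in E}\ind(\ell_e>1)\,\Big\{(1-\kappa-\kappa^*)\,a\,\widetilde h(u,\bx)\,\widetilde h(v,\bx)-a_\infty\Big\}.
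\]
The first term is not smooth near $r_0$, by Lemma \ref{truss}. The function $G$ vanishes when $u$ and $v$ are far from $\bx$. We show that every configuration with $r=r_0$ is regular for $G$.

If $\dist(u,\bx)\ne1$, then $\widetilde h(u,\bx)$ is locally constant, and we move $u$ alone. The same works for $v$. Outside the support of $a$ we may also move $u$ alone.

There remains a configuration in the support of $a$ with $\dist(u,\bx)=\dist(v,\bx)=1$. Then there is $\by$, with $(\bx,\by)$ in the support of $\chi$, all of whose points are at distance at least $1$ from $u$ and $v$. Apply an isometry that brings $(\bx,\by)$ close to $A$. By \eqref{cover}, neither $u$ nor $v$ lies in $\mathcal C$, although both are within $2$ of $T$. So each is within $\eta$ of $\{u_0,v_0\}$, and they are near different points since $2\eta<r_0$. Thus $\kappa+\kappa^*=1$ in a neighbourhood, and again we move $u$ alone.

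Hence $[G]$ is smooth near $r_0$ and $Q$ is not. This proves $(*)$.

\paragraph{Step 5: genericity.}
Statement $(*)$ also holds for $c_n^H$, with $\Phi$ constant on $[0,1]$, by the proof of Theorem \ref{strauss}. So each rational interval $I$, and each of $J$ and $H$, gives a continuous polynomial $P:\mathcal E\to C(\bar I)$ that is nonzero modulo functions smooth on $I$. Let $P_*$ be its homogeneous part of highest degree with this property. Let $\mathcal Z$ and $\mathcal Z_*$ be the sets on which $P$ and $P_*$ take smooth values. These sets are Borel, because smoothness is expressed by countably many bounds on localized Fourier transforms.

If $\varphi\notin\mathcal Z_*$, then for every $\Phi$ the polynomials $t\mapsto P(\Phi+t\varphi)$ and $t\mapsto P_*(\Phi+t\varphi)$ have the nonzero leading coefficient $P_*(\varphi)$ modulo smooth functions. So every line parallel to $\varphi$ meets $\mathcal Z$ and $\mathcal Z_*$ in finite sets. By the Kuratowski--Ulam theorem \cite[Theorem 8.41]{Kechris}, both sets are meagre.

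Let $\mathcal G$ be $\mathcal P$ minus the countably many sets $\mathcal Z$, and choose $\varphi\neq0$ outside all the sets $\mathcal Z_*$. Lemma \ref{polar} completes the proof.\qed

\subsection{Proof of Proposition \ref{nojump}}

By the GNZ formula, the product densities are
\[
\rho_n(\bx)=\beta^n\prod_{i<j}\Phi_{ij}\ \E\prod_i\prod_{y\in\bX}\Phi(\|x_i-y\|)\le\beta^n .
\]
Counts in bounded sets thus have all moments, and we may differentiate under the expectation. When all $x_i$ lie in a fixed bounded set, the derivatives of $\rho_n$ of order $k$ are at most $C_k\beta^nn^{2k}$. This gives the claim for $g$.

With $A_r=B(u,1)\cup B(v,1)$, inclusion--exclusion gives $J(r)=\sum_n\frac{(-1)^n}{n!}\int_{A_r^n}\rho_n$. For $r$ near $r_0\in(0,2)$ the two spheres are transversal, so $A_r$ is the image of $A_{r_0}$ under a smooth family of diffeomorphisms. After this substitution, the $k$th derivative of the $n$th term is at most $C_k^n/n!$. The series can therefore be differentiated term by term.\qed

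\section{Lower bound on the uniform rate}\label{rates}

\subsection{Bias of the kernel estimator}

Assume the hypotheses of Theorem \ref{lower}, and extend $R$ by zero outside $(0,1)$. Put $T_bf(r)=\int K(t)f(r+bt)\dd t$. The GNZ formula gives $\E\widehat R_n=T_{b_n}R$. Since $\Phi$ is smooth and positive, $R$ is not smooth in the interior of $I$. So there are a smooth $\kappa$ supported in that interior, an integer $s\ge1$ and $\xi_k\to\infty$ with
\[
|\widehat{\kappa R}(\xi_k)|\ge\xi_k^{-s}.
\]
None of these depends on the kernel.

\begin{lemma}\label{bias}
For each kernel there is $c>0$ such that $\|T_bR-R\|_{L^1(I)}\ge c\,\xi_k^{-s}$ whenever $k$ is large and $\xi_k^{-1/2}\le b\le c$.
\end{lemma}

\begin{proof}
Let $L=2s+2$ and write $R=T_b^LR+\sum_{l<L}T_b^l(R-T_bR)$. For small $b$, the sum on the support of $\kappa$ involves only values of $R-T_bR$ in $I$. Since $K$ has bounded variation, the $j$th derivative of $T_b^LR$ is $O(b^{-j})$ for $j\le L$. Hence
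\[
\xi_k^{-s}\le C(b\xi_k)^{-L}+C\|T_bR-R\|_{L^1(I)} .
\]
The first term on the right is at most $C\xi_k^{-s-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Put $\varepsilon=1/(32s)$ and $\delta_n=|\Lambda_n|^{-1/2+\varepsilon}$. Choose $n=n_k$ with $|\Lambda_n|\asymp\xi_k^{4s}$.

A unit cube contains a bounded number of points that have at most one neighbour within distance $1$. So \eqref{var} applies to $\widehat J_n(r)$, uniformly in $r\in I$, and to the numerator and denominator of $\widehat\beta_n$. With the GNZ formula, this shows that $\widehat D_n=\widehat\beta_n\widehat J_n$ satisfies
\[
\widehat D_n-\beta^2J=O_\P(|\Lambda_n|^{-1/2}),
\]
both at each fixed $r$ and in $L^1(I)$. Also, by \eqref{var}, with probability tending to one some point of $\bX\cap\Lambda_n$ has no neighbour within distance $2$, so that $\widehat J_n>0$ on $I$. On the event $\sup_I|\widehat\Phi_n-\Phi|\le\delta_n$ we have
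\[
|\widehat R_n-R|\le\delta_n\widehat D_n+|\widehat D_n-\beta^2J|\quad\text{on }I .
\]
The right side is $O_\P(\delta_n)$ in both senses. Fix $r\in I$. Both assertions of the theorem will follow if, along $n_k$ and for every constant $C$,
\begin{equation}\label{goal}
\P\Big(\|\widehat R_n-R\|_{L^1(I)}\le C\delta_n,\ \ |\widehat R_n(r)-R(r)|\le C\delta_n\Big)\longrightarrow0 .
\end{equation}
We split the sequence into two parts.

\paragraph{Large bandwidths: $b_n\ge\xi_k^{-1/2}$.}
Let $f_n$ be the sign of $T_{b_n}R-R$. The variable $|\Lambda_n|\int_If_n\widehat R_n$ is a sum over isolated pairs with uniformly bounded weights. By \eqref{var} and Lemma \ref{bias},
\[
\|\widehat R_n-R\|_{L^1(I)}\ge\int_If_n(\widehat R_n-R)\ge c|\Lambda_n|^{-1/4}-O_\P(|\Lambda_n|^{-1/2}).
\]
Since $\delta_n=o(|\Lambda_n|^{-1/4})$, this gives \eqref{goal}.

\paragraph{Small bandwidths: $b_n<\xi_k^{-1/2}$.}
Place in $\Lambda_n$ a number of order $|\Lambda_n|$ of disjoint balls of radius $3$. Call a ball \emph{good} if it contains exactly two points, both in its concentric unit ball. Given everything outside a ball, the probability that it is good is at least
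\[
\frac{\beta^2}2e^{-\beta|B(0,3)|}\int_{B(0,1)^2}\Phi(\|u-v\|)\dd u\dd v>0 .
\]
So, with probability tending to one, the number $M$ of good balls is of order $|\Lambda_n|$.

Condition on which balls are good and on all the points outside them. The distances $S_1,\dots,S_M$ within the good pairs are then independent, with a common density that is continuous and positive on $(0,1)$. They affect no other term of $\widehat R_n(r)$. For large $n$, therefore, $\widehat R_n(r)$ is a conditionally constant quantity plus
\[
\frac2{b_n|\Lambda_n|\sigma_d}\sum_{i=1}^MS_i^{1-d}K\Big(\frac{S_i-r}{b_n}\Big).
\]
The summands are uniformly bounded and have variance of order $b_n$. By the Berry--Esseen inequality, the conditional probability that $|\widehat R_n(r)-R(r)|\le C\delta_n$ is
\[
O\Big(\delta_n\sqrt{b_n|\Lambda_n|}+\frac1{\sqrt{b_n|\Lambda_n|}}\Big).
\]
The first term is $O(\xi_k^{1/8}\xi_k^{-1/4})$, and the second tends to zero by Condition $K$. This proves \eqref{goal}.\qed

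\begin{thebibliography}{99}
\bibitem{Acedo} L. Acedo. Continuity conditions for the radial distribution function of square-well fluids. arXiv:cond-mat/0004473, 2000.
\bibitem{BCC} I. Ba, J.-F. Coeurjolly and F. Cuevas-Pacheco. Pairwise interaction function estimation of Gibbs point processes using basis expansion. arXiv:2110.05391, 2021.
\bibitem{BK} M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. \emph{Adv. Appl. Math.} 32:709--735, 2004.
\bibitem{CM} J.-F. Coeurjolly and N. Morsli. Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. arXiv:1210.4402, 2012.
\bibitem{DGS} P. J. Diggle, D. J. Gates and A. Stibbard. A nonparametric estimator for pairwise-interaction point processes. \emph{Biometrika} 74:763--770, 1987.
\bibitem{Duffin} R. J. Duffin. Topology of series-parallel networks. \emph{J. Math. Anal. Appl.} 10:303--318, 1965.
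\bibitem{HL} L. Heinrich and E. Liebscher. Strong convergence of kernel estimators for product densities of absolutely regular point processes. \emph{J. Nonparametr. Stat.} 8:65--96, 1997.
\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{MP} M. Michelen and W. Perkins. Analyticity for classical gasses via recursion. arXiv:2008.00972, version of September 2021.
\bibitem{Morsli} N. Morsli. Weak and strong consistency of non-parametric estimate of potential function for stationary and isotropic pairwise interaction point process. arXiv:1506.01892, 2015.
\bibitem{Ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Regts} G. Regts. Absence of zeros implies strong spatial mixing. \emph{Probab. Theory Related Fields} 186:621--641, 2023.
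\bibitem{Ruelle} D. Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.
\bibitem{SM} A. Santos and A. Malijevsk\'y. Radial distribution function of penetrable sphere fluids to second order in density. arXiv:cond-mat/0609549, 2006.
\bibitem{Stillinger} F. H. Stillinger. Pair distribution in the classical rigid disk and sphere systems. \emph{J. Comput. Phys.} 7:367--384, 1971.
\end{thebibliography}

\end{document}
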